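\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\EXP}{\mathcal{EXP}}
\newcommand{\NEXP}{\mathcal{NEXP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title{Complexity and inapproximability results for scheduling a fixed number of types of coupled-tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the makespan of coupled-tasks on one processor when all tasks are compatible and belong to a fixed number of types. The lengths and the number of tasks of each type are written in binary, so an instance consists of a bounded number of integers. We prove that the problem is $\NP$-hard with two types, $\NEXP$-complete with six types, and $\NEXP$-hard to approximate within $2-\epsilon$ with seven types. The last two results exclude polynomial-time algorithms without any complexity hypothesis. In the same setting, the problem is polynomial for stretched coupled-tasks with a fixed number of stretch factors.

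\noindent\textbf{Keywords:} coupled-task, high multiplicity, complexity, inapproximability.
\end{abstract}

\section{Introduction, motivations, model}

We consider the scheduling of many copies of a few coupled-tasks on a single processor. A coupled-task $(a,L,b)$ consists of a sub-task of length $a$, an idle time of length exactly $L$, and a sub-task of length $b$. Sub-tasks are not preempted and may not overlap, but the processor can serve other tasks during an idle time. \citet{Shapiro} proposed this model for a radar, which sends a pulse and must be free when the echo returns. A compatibility graph $G_c$ may further restrict which pairs of tasks are allowed to be in progress together \citep{SDGK}.

\citet{GKDS} study \emph{stretched} tasks $(\alpha,\alpha,\alpha)$ and measure an instance by the number $\#$ of different stretch factors $\alpha$. They prove $\NP$-completeness with only two factors, and they derive running-time lower bounds from the Exponential-Time Hypothesis. Their reductions store the hard instance in $G_c$. When $G_c$ is complete, coupled-task scheduling is still strongly $\NP$-hard \citep{OP,YHL}, and it is $3.5$-approximable but $\NP$-hard to approximate within $2-\epsilon$ \citep{AK}. Those reductions store the hard instance in an unbounded list of different tasks. We ask what remains when both sources of hardness are removed: $G_c$ is complete and $\#$ is a constant.

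An instance $I$ consists of at most $k$ \emph{types} $(a_j,L_j,b_j)$ and of the number $n_j$ of tasks of each type. All these data are positive integers \emph{written in binary}. We write $|I|$ for the length of this encoding and $n=\sum_j n_j$ for the number of tasks. In the notation of \citet{GLLRK}, the problem is
\[
\Pi_k \;=\; 1\,|\,(a_j,L_j,b_j),\ \#\le k,\ G_c=\text{complete}\,|\,C_{max}.
\]
Its decision version asks whether all tasks fit in $[0,C]$, and is described by at most $4k+1$ integers.

Earlier work on few types is mostly algorithmic. The complexity of $\Pi_1$ is a question of \citet{OP}, and we do not treat it here. \citet{Ahr} and \citet{Baptiste} solve $\Pi_1$ efficiently when the task is fixed, and \citet{LBF} solve its cyclic version in polynomial time. \citet{BDG} analyse a heuristic for unit sub-tasks and two idle times. For comparison, bin packing with binary multiplicities is polynomial for every fixed number of item types \citep{GR}. Scheduling six job types on related machines is $\NP$-hard, with an unbounded list of machines in the input \citep{KZ}. With binary multiplicities even membership in $\NP$ is an issue, since a schedule may be exponentially longer than the instance \citep{BCGK}. We know of no published hardness result for $\Pi_k$ with $k$ fixed.

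We show that $\Pi_6$ is complete for $\NEXP$, nondeterministic time $2^{\mathrm{poly}}$ (Theorem~\ref{six}), and that approximating $\Pi_7$ within $2-\epsilon$ is $\NEXP$-hard (Theorem~\ref{seven}). It follows unconditionally that $\Pi_6$ has neither a polynomial-time algorithm nor polynomial certificates (Corollary~\ref{bounds}). We then show that $\Pi_2$ is already $\NP$-hard (Theorem~\ref{two}). For $2\le k\le5$ we do not know whether $\Pi_k$ belongs to $\NP$. Finally, a direct application of \citet{GR} shows that $\Pi_k$ is polynomial on stretched tasks for every fixed $k$ (Theorem~\ref{stretched}).

Some ingredients are classical: the encoding of computations by tiles \citep[see][]{vEB}, the use of long tasks to cut the horizon into bins \citep{GJ}, and the use of a long sub-task to create a gap of two, in the spirit of \citet{AK}. \citet{GI} showed that a translation-invariant tiling problem can be $\NEXP$-complete with one integer as input. The main new step here is that a whole tile set can be stored in the digits of a single processing time, and that three types of tasks can form a shift register which reads these digits.

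\section{Complexity and inapproximability results}

Sub-tasks occupy half-open intervals, $\N$ contains $0$, and $[S]$ is $1$ if the statement $S$ holds and $0$ otherwise. All reductions are deterministic polynomial-time many-one reductions.

\begin{theorem}\label{six}
The decision version of $\Pi_k$ is $\NEXP$-complete for every $k\ge6$.
\end{theorem}

The proof goes through two intermediate problems. A \emph{tiling system} consists of a finite set $\Sigma$, two distinct elements $\sigma^*$ (start) and $\square$ (blank), and two relations $\cH,\cV\subseteq\Sigma^2$ that both contain $\{\square\}\times\Sigma$. A \emph{patch} is a map $\tau:\N^2\to\Sigma$ that is blank at all but finitely many points, with $\tau(0,0)=\sigma^*$ and
\[
(\tau(i,j),\tau(i+1,j))\in\cH,\qquad (\tau(i,j),\tau(i,j+1))\in\cV\qquad\text{for all } i,j.
\]
The first lemma is the usual tableau construction, in the form that we need.

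\begin{lemma}\label{tiles}
Let $\mathcal L\in\NEXP$. From a word $w$ one can compute in polynomial time a tiling system and an integer $E$ in binary with the following properties. If $w\in\mathcal L$, some patch is blank outside $[0,E)^2$. If $w\notin\mathcal L$, there is no patch.
\end{lemma}

\begin{proof}
Take a nondeterministic machine with one semi-infinite tape that accepts $\mathcal L$ in time $2^{\mathrm{poly}(|w|)}$. Let $E$ be this time bound plus $|w|+4$. A configuration is a word of tape letters in which the scanned letter $\alpha$ is replaced by a symbol $q\alpha$, where $q$ is the state. Let $w_0\dots w_{l-1}$ be the initial configuration, $\sqcup$ the empty tape letter, and $q_f$ the accepting state. The non-blank tiles are the following quadruples of colours (south, west, north, east), for all letters $\alpha$ and states $q$.
\begin{itemize}
\item First row: $\sigma^*=(-,-,\rhd,0)$, $(-,j,w_j,j+1)$ for $0\le j<l$, $(-,l,\sqcup,l)$ and $(-,l,\lhd,\bot)$.
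\item Middle rows: $(\rhd,-,\rhd,\circ)$, $(\lhd,\circ,\lhd,\bot)$, $(\alpha,\circ,\alpha,\circ)$, $(\alpha,q^{\rightarrow},q\alpha,\circ)$ and $(\alpha,\circ,q\alpha,q^{\leftarrow})$. A transition from $(q,\alpha)$ to $(p,\beta)$ also gives the tile $(q\alpha,\circ,\beta,p^{\rightarrow})$ if it moves right, and $(q\alpha,p^{\leftarrow},\beta,\circ)$ if it moves left.
\item Last row: $(\rhd,-,\bot,\bullet)$, $(\alpha,\bullet,\bot,\bullet)$, $(q_f\alpha,\bullet,\bot,\bullet)$ and $(\lhd,\bullet,\bot,\bot)$.
\end{itemize}
The blank tile has south and west colour $\bot$. Put $(\sigma,\sigma')$ in $\cH$ if $\sigma=\square$ or the east colour of $\sigma$ is the west colour of $\sigma'$. Define $\cV$ likewise with north and south.

An accepting computation, written row by row, gives a patch inside $[0,E)^2$. Conversely, in any patch the north colours of row $0$ begin with $\rhd c\lhd$, where $c$ is the initial configuration padded with letters $\sqcup$. If the north colours of a row begin with $\rhd c\lhd$, there are two possibilities for the tiles above. They are middle-row tiles and display $\rhd c'\lhd$ for a successor $c'$ of $c$, or they are last-row tiles and $c$ is accepting. Only finitely many tiles are non-blank, so the second case eventually occurs.
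\end{proof}

The second problem has a single linear inequality, imposed at every position of a long sequence.

\medskip
\noindent\textsc{Sliding Sum}. The input is a list of integers $c_0,\dots,c_r$ with $c_r=1$, and integers $T\ge0$, $\nu\ge1$, $W$ and $m$ with $1\le r\le W<m$, all in binary. Call $z:\Z\to\N$ \emph{admissible} if it vanishes outside $[W,m)$ and $\sum_i z_i=\nu$. The question is whether some admissible $z$ satisfies
\[
\ell_i(z):=T+z_{i+W}+\sum_{s=0}^{r}c_sz_{i+s}\ \ge\ 0\qquad\text{for all }0\le i<m.
\]

\begin{lemma}\label{sliding}
\textsc{Sliding Sum} is $\NEXP$-hard.
\end{lemma}

\begin{proof}
We start from the tiling system of Lemma~\ref{tiles}. We encode a patch as a walk in a digraph, and then encode the walk by the distances between consecutive ones of $z$.

\smallskip\noindent\textbf{Walks.}
The digraph has two vertices $\sigma$ and $\bar\sigma$ for each $\sigma\in\Sigma$. For each $(\sigma,\sigma')\in\cH$ it has a path of length two from $\sigma'$ to $\bar\sigma$. For each $(\sigma,\sigma')\in\cV$ it has a path of length two from $\bar\sigma$ to $\sigma'$. Each path has its own middle vertex. The vertices of $\Sigma\setminus\{\square\}$ are \emph{marked}. Put $N=E+1$, $M=2N^2$ and $\nu=4M+1$. A walk $v_0,\dots,v_{\nu-1}$ from $\sigma^*$ to $\square$ is \emph{good} if, whenever $v_k=\sigma$ is marked, the vertex $v_{k+4N+2}$ exists and equals $\bar\sigma$.

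A walk of this length from $\sigma^*$ is described by tiles $\sigma_k=v_{4k}$ and $\rho_k$, where $v_{4k+2}=\bar\rho_k$, subject to $(\rho_k,\sigma_k)\in\cH$ and $(\rho_k,\sigma_{k+1})\in\cV$. In a good walk, $\sigma_k\ne\square$ implies $\rho_{k+N}=\sigma_k$, and hence
\[
(\sigma_k,\sigma_{k+N})\in\cH,\qquad(\sigma_k,\sigma_{k+N+1})\in\cV.
\]
Thus $\tau(i,j)=\sigma_{iN+j(N+1)}$ is a patch, where $\sigma_k=\square$ for $k>M$.

Conversely, let $\tau$ be a patch that is blank outside $[0,E)^2$. The map $(i,j)\mapsto iN+j(N+1)$ is injective on $[0,E]^2$, with values below $M$. Put $\sigma_{iN+j(N+1)}=\tau(i,j)$ on this square, $\sigma_k=\square$ for every other integer $k$, and $\rho_k=\sigma_{k-N}$. This defines a good walk. So a good walk exists if and only if $w\in\mathcal L$.

\smallskip\noindent\textbf{The inequality.}
Give the vertices distinct labels $\gamma$. The tiles $\sigma$ receive $0,2,\dots,2|\Sigma|-2$, we put $\gamma(\bar\sigma)=\gamma(\sigma)+1$, and the middle vertices receive the first positive multiples of $2|\Sigma|$. Let $g$ be the largest label plus one. The \emph{length} of an arc $(u,v)$ is
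\[
\lambda(u,v)=4g+\gamma(v)-\gamma(u)\in(3g,5g).
\]
Exactly one end of an arc is a middle vertex, so distinct arcs have distinct lengths.

Define weights $\omega_s$ for $0<|s|\le5g$. For every arc $(u,v)$ put
\[
\omega_{-\lambda(u,v)}=3\gamma(v)-3\gamma(\sigma^*),\qquad
\omega_{\lambda(u,v)}=3\gamma(\square)-3\gamma(u)-[u\text{ is marked}].
\]
Put $\omega_{5g}=1$. The remaining weights are $0$ for $s<0$ and $-40g^2$ for $s>0$. Let
\[
\theta=3\gamma(\sigma^*)-3\gamma(\square),\qquad W'=4g(4N+2)+1,\qquad K=3\Bigl(|\theta|+1+\sum_s|\omega_s|\Bigr),
\]
and consider the inequality
\begin{equation}\label{rule}
K(1-z_x)+F_x\ge0,\qquad\text{where}\quad F_x=\theta+z_{x+W'}+\sum_s\omega_sz_{x+s}.
\end{equation}
For $x=i+5g$, it has the form $\ell_i(z)\ge0$ with $r=10g$, $c_r=1$, $T=K+\theta$ and $W=W'+5g$. Finally put
\[
m=W+1+4g(\nu-1)+\gamma(\square)-\gamma(\sigma^*).
\]
Inequality \eqref{rule} is then imposed at least at every $x\in[W,m)$. Since $g$ is polynomially bounded, the construction takes polynomial time.

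\smallskip\noindent\textbf{From a solution to a walk.}
Let $z$ be a solution, with maximum value $\zeta$. Then $|F_x|\le K\zeta/3$, so \eqref{rule} fails at a maximum unless $\zeta=1$. Hence $z$ is the indicator function of points $x_0<\dots<x_{\nu-1}$, and $F_{x_k}\ge0$ for every $k$.

The positive terms of $F_x$ sum to at most $30g^2+3g+1<40g^2$. Every gap $x_{k+1}-x_k$ is therefore the length of an arc, or is at least $5g$. In the first case call this arc $(u_k,v_{k+1})$. In the second case call the gap \emph{wide}, and put $u_k=\square$ and $v_{k+1}=\sigma^*$. Also put $v_0=\sigma^*$ and $u_{\nu-1}=\square$. Non-consecutive points are more than $6g$ apart, so
\begin{equation}\label{local}
F_{x_k}=3\gamma(v_k)-3\gamma(u_k)-[u_k\text{ is marked}]+z_{x_k+W'}+z_{x_k+5g}.
\end{equation}
It follows that $\gamma(v_k)\ge\gamma(u_k)$. Moreover $x_{k+1}-x_k\ge4g+\gamma(v_{k+1})-\gamma(u_k)$, and this is strict for a wide gap. Summing over all gaps gives
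\[
x_{\nu-1}-x_0\ \ge\ (m-1-W)+\sum_{k=0}^{\nu-1}\bigl(\gamma(v_k)-\gamma(u_k)\bigr).
\]
The left side is at most $m-1-W$. Hence no gap is wide and $u_k=v_k$ for all $k$. The $v_k$ form a walk from $\sigma^*$ to $\square$, and
\begin{equation}\label{points}
x_k=W+4gk+\gamma(v_k)-\gamma(\sigma^*).
\end{equation}
If $v_k$ is marked, \eqref{local} shows that $x_k+W'$ is some point $x_j$. By \eqref{points}, $j=k+4N+2$ and $\gamma(v_j)=\gamma(v_k)+1$. So the walk is good.

\smallskip\noindent\textbf{From a walk to a solution.}
Given a good walk, let $z$ be the indicator function of the points \eqref{points}. It is admissible. Inequality \eqref{rule} holds where $z_x=0$ because $|F_x|\le K/3$, and it holds at each $x_k$ by \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{six}]
Rounding all starting times down preserves feasibility. A schedule can thus be guessed and checked in exponential time, and $\Pi_k\in\NEXP$.

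For hardness we reduce \textsc{Sliding Sum} to $\Pi_6$. Two types of tasks form a rigid frame, which leaves free $2m$ intervals $\cA_i$ and $\cB_i$, called cells. Every other task joins an $\cA$-cell to a $\cB$-cell. The lengths are chosen so that the idle time in $\cA_i$ is forced to equal $\ell_i(z)$.

\smallskip\noindent\textbf{The shift register.}
Let $S=1+\sum_s|c_s|$ and $Q=2(mT+S\nu)+1$. Define $q_r=0$ and $q_{s-1}=Qq_s+c_s$ for $s=r,\dots,0$. Since $c_r=1$ and $Q>|c_s|$, the numbers $q_{r-1},\dots,q_{-1}$ are positive. Put
\[
P=q_{-1}=\sum_{s=0}^r c_sQ^s,\qquad \nu'=\nu\sum_{s=0}^{r-1}q_s.
\]
For an admissible $z$, let $\hat y_i=\sum_{s=0}^{r-1}q_sz_{i+s}$. Then $\hat y_i\ge0$, $\hat y_0=\hat y_m=0$ and $\sum_{i=0}^{m-1}\hat y_i=\nu'$. The recurrence for $q_s$ gives
\begin{equation}\label{register}
\ell_i(z)=T+z_{i+W}+\hat y_{i+1}-Q\hat y_i+Pz_i.
\end{equation}
The whole list $c_0,\dots,c_r$ has been replaced by the two coefficients $P$ and $Q$.

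\smallskip\noindent\textbf{The instance.}
Define, in this order,
\begin{gather*}
R=\nu+\nu',\qquad \mu=6R(P+Q)+T,\qquad \Omega=30R\mu,\\
g_A=6R\Omega+4R+T,\qquad g_B=4R\Omega,\qquad U=4mg_A,\\
t_j=(3j+1)U\ \ (j\in\Z),\qquad H=t_m,\qquad C=2H+U,\qquad D=3(m+1)U-g_B.
\end{gather*}
The deadline is $C$, and the six types are listed below. The last column gives the distance $a+L$ between the starts of the two sub-tasks.
\[
\begin{array}{c|c|c|c|l}
\text{type}&\text{number of tasks}&a&b&a+L\\\hline
1&m+1&U&2U&H\\
2&m&2U-g_A&U-g_B&H+U-g_A\\
3&(4m-1)R&\Omega+1&\Omega-5\mu&D+4\mu\\
4&\nu'&\Omega+Q&\Omega-5\mu&D-3U-2R\Omega+4\mu\\
5&\nu&\Omega-P&\Omega-5\mu&D-3WU-3R\Omega+4\mu\\
6&2mR&\Omega&1&D-2R\Omega+\mu
\end{array}
\]
All lengths $a,L,b$ are positive, smaller than $C$, and computable in polynomial time. Tasks of types 1 and 2 are \emph{frame} tasks, and the others are \emph{small}. We prove that the following statements are equivalent. The third one is used in Theorem~\ref{seven}.
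\begin{enumerate}
\item[(i)] The \textsc{Sliding Sum} instance has a solution.
\item[(ii)] There is a schedule within $[0,C]$.
\item[(iii)] There is a schedule with all first sub-tasks in $[0,H]$ and all second sub-tasks in $[H,\infty)$.
\end{enumerate}
In the \emph{standard frame}, the tasks of type 1 start at $t_j-U$ for $0\le j\le m$, and those of type 2 start at $t_j+g_A$ for $0\le j<m$. Their sub-tasks are disjoint. They cover $[0,C)$ except for the cells
\[
\cA_i=[t_i,\ t_i+g_A),\qquad \cB_i=[t_{m+1+i}-g_B,\ t_{m+1+i})\qquad(0\le i<m).
\]
The left ends of $\cA_i$ and $\cB_i$ are at distance $D$.

\smallskip\noindent\textbf{Each of (ii) and (iii) forces the standard frame.}
In both cases, tasks of type 1 start in $[0,H-U]$ and tasks of type 2 start in $[0,H)$. Their second sub-tasks start at time $H$ or later. Order the frame tasks by starting time.

Two tasks of type 1 start at least $2U$ apart. If they were consecutive in this order, they would leave an interval of length $U$ in $[0,H]$ free of frame sub-tasks. But the frame tasks cover all of $[0,C]$ except $m(g_A+g_B)<U$ units under (ii), and all of $[0,H]$ except $mg_A<U$ units under (iii). So the types alternate as $1,2,1,\dots,2,1$.

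Let three consecutive frame tasks of types $1,2,1$ start at $s<s'<s''$. The second sub-task of the middle one starts after $s+H$, hence no earlier than $s+H+2U$. This gives $s'\ge s+U+g_A$. Also $s''\ge s'+2U-g_A$. The first frame task starts at time $0$ or later, and the last one starts by $H-U=3mU$. All these inequalities are therefore equalities, and the frame is standard.

\smallskip\noindent\textbf{Each of (ii) and (iii) implies (i).}
Let $d=0,1,W,0$ for the types $3,4,5,6$ respectively. The first sub-task of a small task lies in a cell. Write its start as $t_i+\xi$, where $t_i$ is an end of that cell. The second sub-task starts at $t_{m+1+i-d}+\xi'$, and the table gives
\[
|\xi'|<2g_A,\qquad \xi'\le\xi-g_B+4\mu-2R\Omega\,[d>0].
\]
So the only cell that it can occupy is one having $t_{m+1+i-d}$ as an end. Note also that $a>5\mu$ for every small task.

If the first sub-task lies in a $\cB$-cell, we are in case (ii) and $\xi\le-a$. Then $\xi'<-g_B$, so the second sub-task is in no cell, which is impossible. Hence the first sub-task lies in $\cA_i$ for some $0\le i<m$, and the second one starts in $[0,C)$. If $i<d$, then $\xi\le g_A-a$ gives $\xi'<0$. Since $m+1+i-d\le m$, the second sub-task would start inside a first sub-task of type 1. We conclude that $i\ge d$ and that the second sub-task lies in $\cB_{i-d}$.

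Let $f_i,y_i,z_i$ be the numbers of tasks of types $3,4,5$ that start in $\cA_i$, and let them be $0$ for $i\notin[0,m)$. We have just shown that $z$ is admissible and $y_0=0$.

A $\cB$-cell holds at most $4R$ sub-tasks of types 3, 4 and 5, because $(4R+1)(\Omega-5\mu)>g_B$. There are $4mR$ such tasks, so
\[
f_i+y_{i+1}+z_{i+W}=4R\qquad(0\le i<m).
\]
An $\cA$-cell holds at most $6R$ sub-tasks, because $(6R+1)(\Omega-P)>g_A$. There are $6mR$ small tasks, so it holds exactly $6R$. The idle time in $\cA_i$ is therefore
\begin{equation}\label{idle}
e_i=4R+T-f_i-Qy_i+Pz_i=T+z_{i+W}+y_{i+1}-Qy_i+Pz_i .
\end{equation}
Put $\eta_i=y_i-\hat y_i$. By \eqref{register} and \eqref{idle},
\[
e_i-\ell_i(z)=\eta_{i+1}-Q\eta_i .
\]
Since $\eta_0=\eta_m=0$ and $\sum_{i=0}^{m-1}\eta_i=0$, we get $\sum_ie_i=\sum_i\ell_i(z)\le mT+S\nu$. All $e_i$ are nonnegative and $|\ell_i(z)|\le T+S\nu$, so $|e_i-\ell_i(z)|<Q$. Thus $\eta_{i+1}=0$ implies $\eta_i=0$. By downward induction from $\eta_m=0$, we obtain $\ell_i(z)=e_i\ge0$ for all $0\le i<m$.

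\smallskip\noindent\textbf{Statement (i) implies (ii) and (iii).}
Let $z$ be a solution, put $y=\hat y$, and use the standard frame. Divide each $\cB_i$ into $4R$ slots of length $\Omega$, numbered from $0$. Beginning with slot $2R$, give $y_{i+1}$ slots to type 4 and the next $z_{i+W}$ slots to type 5. These slots have numbers in $[2R,3R)$. Give all other slots to type 3.

Each $\cA$-cell receives $6R$ first sub-tasks, with ranks $0,\dots,6R-1$. The task of slot $j$ of $\cB_i$ receives
\begin{itemize}
\item rank $j$ in $\cA_i$ if it has type 3,
\item rank $j+2R$ in $\cA_{i+1}$ if it has type 4,
\item rank $j+3R$ in $\cA_{i+W}$ if it has type 5.
\end{itemize}
These cells exist because $y$ and $z$ vanish from index $m$ on. The three types use ranks in $[0,4R)$, $[4R,5R)$ and $[5R,6R)$ respectively, so no rank is used twice. Every unused rank $j$ of $\cA_i$ is at least $2R$. Give it to a task of type 6, and associate this task with slot $j-2R$ of $\cB_i$. The numbers of tasks are now those of the table.

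In each $\cA_i$, execute the first sub-tasks in order of rank from time $t_i$, without interruption. They fit, since \eqref{register} and \eqref{idle} show that the remaining time is $\ell_i(z)\ge0$. The sub-task of rank $j$ starts at distance less than $\mu$ from $t_i+j\Omega$. Measured from the beginning of its slot, a second sub-task therefore lies in $(3\mu,\Omega)$ for types 3, 4 and 5, and in $(0,2\mu+1)$ for type 6. Each slot has one sub-task of the former kind and at most one of the latter. The schedule is feasible, and it satisfies both (ii) and (iii).
\end{proof}

\begin{theorem}\label{seven}
For every fixed $\epsilon\in(0,1)$, it is $\NEXP$-hard to approximate the optimal makespan of $\Pi_7$ within a factor $2-\epsilon$.
\end{theorem}

\begin{proof}
Take the instance built for Theorem~\ref{six} and put $\Lambda=\lceil4/\epsilon\rceil C$. Increase every idle time by $\Lambda$, and add a single task $(C,H,\Lambda)$. Choose the origin of time so that the sub-tasks of the new task are $[-C,0)$ and $J=[H,H+\Lambda)$.

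If (i) holds, take the schedule constructed above and delay all its second sub-tasks by $\Lambda$. Together with the new task, it has makespan at most $\Lambda+2C$.

Conversely, consider a schedule of makespan less than $2\Lambda$. Every old task now spans more than $\Lambda$ units, so it cannot lie entirely on one side of $J$. Its first sub-task precedes $J$ and its second sub-task follows $J$. Its idle time is less than $\Lambda+C$, so its first sub-task ends after $-C$, and therefore lies in $[0,H]$. Remove the new task and advance all second sub-tasks by $\Lambda$. This gives (iii), and hence (i).

Since $(2-\epsilon)(\Lambda+2C)<2\Lambda$, an approximation within $2-\epsilon$ decides \textsc{Sliding Sum}.
\end{proof}

We next draw consequences for running times. They use only the deterministic and nondeterministic time hierarchy theorems \citep[Chapter~3]{AB}. These give $\NP\ne\NEXP$, and a language in $\EXP$ that cannot be decided in time $O(2^{l})$ on words of length $l$.

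\begin{corollary}\label{bounds}
The following hold, the first two without any hypothesis.
\begin{enumerate}
\item The decision version of $\Pi_6$ is not in $\NP$, and for some $\delta>0$ no algorithm solves it in time $O(2^{|I|^\delta})$.
\item For every $\epsilon\in(0,1)$, no algorithm that is polynomial in $|I|$ approximates the optimal makespan of $\Pi_7$ within $2-\epsilon$.
\item Unless $\EXP=\NEXP$, the problem $\Pi_6$ is not polynomial even if the tasks are listed one by one and all lengths are written in unary.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
\item Membership in $\NP$ would give $\NP=\NEXP$. The language mentioned above reduces to $\Pi_6$, with $|I|\le l^c$ for some constant $c$ and all large $l$. Take $\delta=1/c$.
\item By Theorem~\ref{seven}, such an algorithm would give $\mathcal P=\NEXP$.
\item An instance can be rewritten in this form in exponential time.\qedhere
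\end{enumerate}
\end{proof}

\begin{theorem}\label{two}
The problem $\Pi_2$ is $\NP$-hard, even if its two types have the form $(a,L_1,a-1)$ and $(a-1,L_2,a)$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Quadratic Congruences}: given positive integers $\alpha,\beta,\gamma$ in binary, is there an integer $x$ with $0<x<\gamma$ and $x^2\equiv\alpha\pmod\beta$? This problem is $\NP$-complete \citep{MA}; it is problem AN1 of \citet{GJ}. Replace $(\alpha,\beta,\gamma)$ by $(4\alpha,4\beta,2\gamma)$. This preserves the answer and makes $\gamma$ and all solutions even, so every solution lies in $[2,\gamma-2]$.

The notation of this proof is independent of the previous ones. The idea is that any schedule meeting the deadline repeats one pattern of long and short sub-tasks. The pattern has a free parameter $m$, and the deadline can be met only if $m$ almost divides a given number $Z$.

\smallskip\noindent\textbf{From congruences to remainders.}
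Let $\alpha'=(-\alpha)\bmod\beta$, and put
\[
e=\gamma^3+\gamma,\qquad M=\beta(e+2\gamma),\qquad Z=(M^3+\alpha'M)/\beta .
\]
For $0<x<\gamma$, let $m=M-x$ and $\rho=(x^2+\alpha')\bmod\beta$. We have
\[
\beta Z=m(M^2+Mx+x^2+\alpha')+x^3+\alpha'x .
\]
Since $\beta$ divides $M$, the number $(\rho m+x^3+\alpha'x)/\beta$ is an integer congruent to $Z$ modulo $m$. It lies between $\rho m/\beta$ and $\rho m/\beta+e$. As $m/\beta>e+\gamma$, it is smaller than $m$, so it equals $Z\bmod m$. Consequently
\begin{equation}\label{remainder}
Z\bmod m\le e\quad\text{if $x$ is a solution},\qquad Z\bmod m>e+\gamma\quad\text{otherwise}.
\end{equation}

\smallskip\noindent\textbf{The instance.}
Put
\[
N=2M,\quad n=ZN,\quad a=2n+2e+1,\quad P=2na+e,\quad G=M-\gamma+2 .
\]
There are $n-(M-2)$ tasks of type 1 and $M-2$ tasks of type 2, where
\[
\text{type 1 is }(a,\ aN-a+1,\ a-1),\qquad \text{type 2 is }(a-1,\ P-aN-a,\ a).
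\]
The deadline is $C=P-G$. Call a sub-task \emph{long} if its length is $a$, and \emph{short} otherwise. The completion times of the two sub-tasks of a task differ by $aN$ for type 1, and by $P-aN$ for type 2.

\smallskip\noindent\textbf{From a schedule to a solution.}
Take a schedule within $[0,C]$, and give its sub-tasks the ranks $0,\dots,2n-1$ in order of execution. Write the completion time of rank $i$ as $a(i+1)-\theta_i$. The total processing time is $2na-n$, so $-n-e\le\theta_i\le n$. Since $a>2n+2e$, the two ranks of a task differ by exactly $N$ for type 1, and by exactly $2n-N$ for type 2.

Repeat the schedule with period $P$ in both directions, and extend the ranks to $\Z$. Then $\theta_{i+2n}=\theta_i-e$. Match each long sub-task of type 1 with its own short sub-task, and each long sub-task of type 2 with the next copy of its own short sub-task. This is a bijection from long to short sub-tasks, and it shows that
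\begin{equation}\label{anti}
i\text{ is long}\iff i+N\text{ is short},\qquad\text{and in that case }\theta_{i+N}=\theta_i .
\end{equation}

Call $i$ a \emph{change} if the ranks $i-1$ and $i$ have different lengths. By \eqref{anti}, the set of changes has period $N$, and $[0,N)$ contains an odd number $u=2m-1$ of them. All short ranks in $[0,N)$ have type 2, so there are at most $M-2$ of them. Hence $u\le2(M-2)+1$, that is, $m\le M-1$.

Let $\dots<i_0<0\le i_1<\cdots$ be the long ranks that are followed by a short rank, and put $h_k=\theta_{i_k}$. A shift by $N$ moves a change forward by $u$ changes. Therefore
\begin{equation}\label{runs}
i_{k+m-1}<i_k+N<i_{k+m},\qquad i_{k+Zu}=i_k+2n .
\end{equation}
Since sub-tasks do not overlap, $\theta_i\le\theta_{i-1}+[i\text{ is short}]$. If both $i-1$ and $i$ are short, then \eqref{anti} gives $\theta_i=\theta_{i-N}\le\theta_{i-N-1}=\theta_{i-1}$. So $\theta$ can increase only from a rank $i_k$ to the next rank, and only by at most $1$. With \eqref{anti} and \eqref{runs}, this gives
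\begin{equation}\label{system}
h_{k+m}\le h_k\le h_{k+m-1}+1,\qquad h_{k+Zu}=h_k-e ,
\end{equation}
and also $h_{k+1}\le h_k+1$. The processor is idle for at least $G$ units between the ranks $-1$ and $0$. Hence $\theta_0\le\theta_{-1}+1-G$, and so $h_1\le h_0+2-G$.

Let $r=Z\bmod m$. Then $(Zu-1)\bmod m=m-1-r$. We can thus go from index $1$ to index $Zu$ by steps of size $m$ and $m-1-r$ steps of size $1$, which yields
\[
h_0-e=h_{Zu}\le h_1+m-1-r\le h_0+m+1-G-r .
\]
Hence $r\le e+m+1-G$. Since $G>e+2$, this forces $m\ge2$. Then
\[
h_0\le h_{m-1}+1\le h_1+m-1\le h_0+m+1-G ,
\]
so $m\ge G-1$. Therefore $x=M-m$ satisfies $0<x<\gamma$, and $r\le e+\gamma-2$. By \eqref{remainder}, $x$ is a solution.

\smallskip\noindent\textbf{From a solution to a schedule.}
Let $x$ be a solution, $m=M-x$ and $u=2m-1$. Then $2\le G\le m\le M-2$ and $r=Z\bmod m\le e$. Declare $M-2$ ranks of $[0,N)$ short and the others long, in such a way that the short ranks form $m$ runs and include $0$ and $N-1$. Extend this pattern to $\Z$ by declaring $i$ long if and only if $i+N$ is short. There are $u$ changes in $[0,N)$, so \eqref{runs} holds, with $i_0=-1$.

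We construct a solution of \eqref{system}. For $j\in\Z$, let $\psi(j)$ be the least $t\in\N$ such that $t\equiv j\pmod m$ and $j+(m-1)t\ge0$. Directly from this definition,
\[
\psi(j+m)\le\psi(j)\le\psi(j+m-1)+1 .
\]
Put
\[
h_k=\min_{w\in\Z}\ \bigl(\psi(k+m-1+wZu)+we\bigr).
\]
The minimum exists, because $\psi(j)\ge\max\{0,-j/(m-1)\}$ and $Zu/(m-1)>2Z>e>0$. The sequence $h$ satisfies \eqref{system}, and $h_{1-m}\le\psi(0)=0$.

We claim that $h_0\ge m-1$. For $w\ge0$, the nonnegative integer $\psi(m-1+wZu)$ is congruent modulo $m$ to $m-1-wr$, which is smaller than $m$. It is therefore at least $m-1-wr\ge m-1-we$. For $w<0$, we have
\[
\psi(m-1+wZu)+we\ \ge\ |w|(2Z-e)-1\ \ge\ m-1 .
\]
This proves the claim.

For every rank $i$ in the run of long ranks that ends at $i_k$, put $\theta_i=\theta_{i+N}=h_k$. Let each rank $i$ complete at time $a(i+1)-\theta_i$. Within a run, completion times are $a$ apart. At the two kinds of changes, the two inequalities of \eqref{system} say exactly that the sub-tasks do not overlap. The arrangement has period $P$, and the idle time between the ranks $-1$ and $0$ is $h_0+1-h_{1-m}\ge m\ge G$. So the ranks $0,\dots,2n-1$ fit in an interval of length $P-G=C$.

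Among these ranks, pair each long rank $i$ with the short rank $(i+N)\bmod 2n$. The pair is a task of type 1 if $i+N<2n$, and a task of type 2 otherwise. The number of tasks of type 2 is the number of short ranks in $[0,N)$, namely $M-2$.
\end{proof}

Both reductions rely on long chains of interleaved tasks. Stretched tasks cannot form such chains, and for them a bounded number of types does lead to a polynomial algorithm.

\begin{theorem}\label{stretched}
For every fixed $k$, the optimal makespan of an instance of $\Pi_k$ whose types are all of the form $(\alpha_j,\alpha_j,\alpha_j)$ can be computed in time polynomial in $|I|$.
\end{theorem}

\begin{proof}
Suppose that two stretched tasks are in progress together and that neither lies within the idle time of the other. Then each has a sub-task in the idle time of the other. So they have the same factor $\alpha$, and together they fill an interval of length $4\alpha$. Call them a \emph{pair}, and call a task \emph{single} if it belongs to no pair. A schedule of length at most $C$ thus places singles and pairs side by side in containers. There is one container of length $\alpha_0=C$, and one of length $\alpha_j$ for the idle time of each single of type $j$.

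Describe a container by a unit vector $e\in\N^{k+1}$ giving its kind, and by the numbers $s_j$ of singles and $p_j$ of pairs placed directly in it. These descriptions are the integer points of the polytope
\[
\mathcal K=\Bigl\{(e,s,p)\ge0:\ \sum_{j=0}^ke_j=1,\ \ \sum_{j=1}^k(3s_j+4p_j)\alpha_j\le\sum_{j=0}^ke_j\alpha_j\Bigr\}.
\]
Summing over the containers of a schedule gives a point of
\[
\mathcal Q=\{(e,s,p):\ e_0=1,\ \ e_j=s_j\text{ and }s_j+2p_j=n_j\text{ for }1\le j\le k\}.
\]
Conversely, given such a sum, match the containers of kind $j$ with the singles of type $j$ arbitrarily. Each single lies in a container longer than its own idle time, so the nesting has no cycle and defines a schedule.

\citet{GR} prove that, in fixed dimension, one can decide in polynomial time whether a rational polyhedron contains a nonnegative integer combination of the integer points of a rational polytope. We apply this to $\mathcal Q$ and $\mathcal K$, in dimension $3k+1$, and find the least feasible $C$ by binary search.
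\end{proof}

\end{document}
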